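\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\begin{document}

\title{Stability of EPON Registration with Unequal Fiber Lengths: A Square-Root Law for the Discovery Window at Fixed Offered Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Ethernet passive optical network (EPON), an optical network unit (ONU) registers by sending a request of length $L$ after a waiting time uniform on $[0,\omega]$. Cui \emph{et al.} analyzed the stability of this protocol for $N$ ONUs at a common distance. We ask what changes when the round-trip times are spread over an interval of length $S$. We use a two-state model of an ONU, let $N\to\infty$ at a fixed offered load per cycle, and analyze the joint Markov chain of all ONUs with no independence approximation. Suppose that $S/L=N^{s+o(1)}$ with $0<s<1$, that the round-trip times follow a continuous profile with peak $f^*$, and that $\omega\sim\kappa f^*NL^2/(2S\ln(S/L))$ for a constant $\kappa>0$. If $\kappa>1$, the network recovers from every initial state in polynomial time and the mean delay tends to half a cycle. If $\kappa<1$, a positive fraction of the ONUs is backlogged in the steady state. Over all placements of the ONUs, the shortest stable discovery window is $(2+o(1))L\sqrt{N/\ln N}$, whereas the criterion for a common distance asks for about $2LN/\ln N$. For a flat profile with $\kappa>1$, we also find the exact exponent of the recovery time after a power failure.
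\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} Ethernet passive optical network (EPON) connects an optical line terminal (OLT) to $N$ optical network units (ONUs) through a tree of fibers \cite{kramer}. The OLT can schedule an ONU only after that ONU has registered, so it suspends upstream traffic once in every cycle of length $T$ and opens a discovery window. Each unregistered ONU waits for a time uniform on $[0,\omega]$ and sends a request (REQ) of length $L$ \cite{standard}. REQs that overlap at the OLT are lost and are repeated one cycle later. A long window wastes bandwidth, and a short one lets the repeated REQs accumulate.

Cui, Ye, Lee, Guo and Hu \cite{cui} studied this trade-off. If an ONU starts a new registration with probability $h$ per cycle, their characteristic equation for the backlogged fraction $\pi_R$ is
\[
(1-\pi_R)h=\pi_Re^{-2LN\pi_R/\omega}.
\]
It exhibits the bistability known from ALOHA \cite{carleial,kleinrock}. Its congested solutions disappear when $\omega$ exceeds an explicit value $\omega_{-1}$, which is asymptotic to $2LN/\ln N$ when the offered load $\lambda=Nh$ is fixed.

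That analysis makes two simplifications. All ONUs are at the same distance, and REQs at the head or the tail of the window are treated like all others. However, a REQ of $2.5\,\mu$s lasts only as long as the round trip through 250\,m of fiber, and an EPON may reach 20\,km. Unequal distances have been included in calculations of the collision probability and efficiency of a single window \cite{kramer,bhatia,cui12}. Stability depends on a further fact: an ONU keeps its distance from one window to the next.

In this paper, we show that the two neglected effects together determine the stability of a spread-out network. The mechanism is as follows. Let the round-trip times be spread evenly over an interval of length $S$, and let all ONUs be backlogged. The nearest ONU sends at the head of the window with probability about $L/\omega$, and it then meets only $NL^2/(2S\omega)$ competitors on average. When it registers, the next ONU inherits this advantage. The backlog therefore shrinks from its ends if $(L/\omega)\exp(-NL^2/(2S\omega))$ is much larger than $h$, even though almost no REQ gets through in the middle.

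Our results hold for the two-state model of Section~\ref{sec:model}, with the standard uniform waiting time, as $N\to\infty$ with $\lambda$ fixed.
\begin{itemize}
\item[1)] Let the round-trip times follow a continuous profile $f$ with peak $f^*$, let $S/L=N^{s+o(1)}$ with $0<s<1$, and let $\omega/\omega_c\to\kappa\in(0,\infty)$, where
\begin{equation}\label{eq:wc}
\omega_c=\frac{f^*NL^2}{2S\ln(S/L)}.
\end{equation}
For $\kappa>1$ the mean delay tends to the ideal value $T/2$. For $\kappa<1$ a positive fraction of the ONUs is backlogged in the steady state (Theorem~\ref{thm:threshold}). For unimodal $f$ we also locate the backlogged ONUs (Corollary~\ref{cor:throughput}).
\item[2)] Over all placements of the ONUs and all $\omega$, the shortest stable discovery window, with the propagation time included, is asymptotic to
\begin{equation}\label{eq:Mstar}
M^*=2L\sqrt{N/\ln N}.
\end{equation}
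Equal spacing with $S=\omega$ attains it (Theorem~\ref{thm:window}).
\item[3)] In the setting of 1), with a flat profile and $\kappa>1$, recovery from a power failure takes $N^{1+o(1)}(S/L)^{1/\kappa}$ cycles (Theorem~\ref{thm:recovery}).
\end{itemize}
These are leading-order results. We do not claim numerical accuracy at present population sizes, and we do not treat $\kappa=1$.

The idea of a front that starts at a boundary and removes a bad equilibrium comes from spatial coupling. Kudekar, Richardson and Urbanke \cite{kru} and Yedla \emph{et al.} \cite{yedla} analyze it for general scalar recursions, and Liva \emph{et al.} \cite{liva} apply it to random access with interference cancellation. Those analyses concern deterministic density-evolution recursions. Here the front is governed by events within one packet length, and our converse concerns the stationary law of the finite stochastic system. We prove it by comparison with a ferromagnetic Ising measure, using Holley's method of conditional probabilities \cite{holley} and a two-step Gibbs sampler \cite{tanner}. To our knowledge, the laws \eqref{eq:wc} and \eqref{eq:Mstar} are new.

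Section~\ref{sec:model} sets up the Markov chain. Section~\ref{sec:stab} proves one condition for stability and one for jamming, and derives \eqref{eq:wc} and \eqref{eq:Mstar} from them. Section~\ref{sec:delay} treats the delay after a power failure, and Section~\ref{sec:concl} concludes. One estimate is deferred to the Appendix.

\section{Markov Model with Unequal Round-Trip Times}\label{sec:model}

\subsection{Registration Processes}
From now on, time within a window is measured in units of $L$, so that $L=1$. An ONU is \emph{backlogged} if it is powered on but not registered. We make the following assumptions.
\begin{itemize}
\item[1)] The round-trip times $0\le\tau_1\le\dots\le\tau_N\le S$ are fixed. The discovery window has length $M=S+\omega+1$.
\item[2)] In every window, the REQ of each backlogged ONU $i$ arrives at an independent uniform time in $I_i=[\tau_i,\tau_i+\omega]$.
\item[3)] Two REQs collide if their arrival times differ by less than $1$. An ONU whose REQ has no collision registers, and is called a \emph{winner}.
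\item[4)] Between two windows, each ONU that is not backlogged becomes backlogged independently with probability $h$.
\item[5)] $N\to\infty$ and $h=\lambda/N$, where $\lambda>0$ is constant.
\end{itemize}
Assumption 4 merges the online and power-off states, as does the integrated two-state chain of \cite[Fig.~5]{cui}. We apply it also to an ONU that has just registered. Throughout, $N$ is sufficiently large, and error terms are uniform in the ONUs, sets and initial states considered.

\subsection{Discrete-Time Markov Chain}
Let $X_n$ be the set of backlogged ONUs at the start of window $n$, and let $W_n\subseteq X_n$ be the set of winners. Let $B_n$ contain each ONU independently with probability $h$. Then
\begin{equation}\label{eq:chain}
X_{n+1}=(X_n\setminus W_n)\cup B_n.
\end{equation}
The full set can be reached from every state in one step. Hence the chain converges to a unique stationary law.

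\begin{lemma}\label{lem:mono}
With the random variables held fixed, each $X_n$ can only shrink if we shrink $X_0$, delete ONUs from the network, or disregard some of the collisions.
\end{lemma}
\begin{IEEEproof}
The set $X_n\setminus W_n$ consists of the members of $X_n$ that collide with another member. The claim follows from \eqref{eq:chain} by induction.
\end{IEEEproof}

Let $\pi_i$ and $\lambda_i$ be the stationary probabilities that $i\in X_n$ and that $i\in W_n$. By \eqref{eq:chain}, $\pi_i=h+(1-h)(\pi_i-\lambda_i)$. ONU $i$ sends $\pi_i/\lambda_i$ REQs per registration on average. Following \cite[Sec.~IV]{cui}, we count half a cycle of delay before the first REQ and one cycle for each failure. The throughput and mean delay of ONU $i$ are therefore
\begin{equation}\label{eq:delay}
\lambda_i=\frac{h(1-\pi_i)}{1-h},\qquad E[d_i]=\Big(\frac{\pi_i}{\lambda_i}-\frac12\Big)T.
\end{equation}
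The total throughput is $\lambda_{out}=\sum_i\lambda_i$.

\begin{definition}
The protocol is \emph{stable} if $\pi_i=(1+o(1))h$ uniformly in $i$. It is \emph{jammed} if $\liminf N^{-1}\sum_i\pi_i>0$.
\end{definition}

By \eqref{eq:delay}, stability gives $\lambda_{out}\to\lambda$ and $E[d_i]\to T/2$ for every ONU. In a jammed network, the delay averaged over all registrations is at least of order $NT$.

\subsection{Load at the Head of the Window}
A backlogged ONU $j$ collides with a REQ that arrives at time $t$ with probability
\[
z_j(t)=|(t-1,t+1)\cap I_j|/\omega\le 2/\omega.
\]
In state $X$, a REQ of ONU $i$ that arrives at $t$ thus succeeds with probability $\prod_{j\in X\setminus\{i\}}(1-z_j(t))$. We write $y_+=\max(y,0)$ and use the following quantities:
\begin{itemize}
\item $J_{ij}=(1-|\tau_i-\tau_j|)_+/\omega$, the coupling of ONUs $i$ and $j$;
\item $H_i=\sum_{j>i}J_{ij}$, the \emph{head load} that the farther ONUs put on a REQ sent by $i$ without waiting;
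\item $\Delta_i(A)=\sum_{j\in A\setminus\{i\}}J_{ij}$, the coupling of $i$ to a set $A$;
\item $\ell=\ln(1/(\omega h))$, which will be the critical head load.
\end{itemize}

\section{Stability Conditions}\label{sec:stab}

In Sections~\ref{sec:stable} and~\ref{sec:jam} we assume that
\begin{equation}\label{eq:scale}
\omega=N^{b+o(1)}\quad\text{for a constant }0<b<1.
\end{equation}
Then $\ell=(1-b+o(1))\ln N$, so the factors $N^{o(1)}$ and $e^{o(\ell)}$ are interchangeable.

\subsection{Stable Region}\label{sec:stable}
Suppose that there are constants $K$ and $\gamma\in[0,1)$ and an index $k^*\le N$ such that:
\begin{itemize}
\item[C1)] every interval of length $1$ contains $\tau_i$ for at most $K\omega\ln N$ indices $i$;
\item[C2)] $H_i\le H$ for all $i\le k^*$, where $H=(\gamma+o(1))\ell$.
\end{itemize}
Put $g=\lfloor\omega/8\rfloor$. Call a state $X$ \emph{$k$-clear} if every interval of length $2\omega$ contains $\tau_j$ for at most $2g$ indices $j\in X$ with $j\le k$. Nothing is required of the ONUs beyond $k$. A $k$-clear state is $k'$-clear for all $k'\le k$. Set $\tau_{N+1}=\infty$ and
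\[
p_0=\frac{e^{-(1+2/\omega)(H+2K)}}{2\omega\ln N}=\frac{e^{-(\gamma+o(1))\ell}}{\omega}.
\]

\begin{lemma}\label{lem:success}
Assume \eqref{eq:scale}, C1 and C2, and let $i\le k\le k^*$. In a $k$-clear state that contains $i$, ONU $i$ wins with probability at least
\[
p_{i,k}=\max\Big\{p_0,\ \frac12\min\Big(1,\frac{\tau_{k+1}-\tau_i-1}{\omega}\Big)\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Condition on the arrival time $t$ of $i$. We have $z_j(t)=0$ unless $\tau_j\in(t-1-\omega,t+1)$. Hence at most $2g$ backlogged ONUs $j\le k$ can collide with $i$, and none of them does with probability at least $1-4g/\omega\ge1/2$. The ONUs $j>k$ act independently of these, and they satisfy $z_j(t)\le(t+1-\tau_j)_+/\omega$. This bound vanishes for $t\le\tau_{k+1}-1$, which gives the second term of the maximum.

For the first term, let $t\le\tau_i+1/\ln N$, an event of probability $1/(\omega\ln N)$. Then $z_j(t)\le J_{ij}+1/(\omega\ln N)$ for $j>k$, and $z_j(t)=0$ if $\tau_j>\tau_i+2$. By C1 and C2, $\sum_{j>k}z_j(t)\le H+2K$. It remains to apply $1-z\ge e^{-(1+2/\omega)z}$, which holds for $0\le z\le2/\omega\le1/2$.
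\end{IEEEproof}

\begin{theorem}\label{thm:clear}
Assume \eqref{eq:scale}, C1 and C2. There is an $n^*\le N^{1+o(1)}e^{\gamma\ell}$ for which the following hold from every initial state.
\begin{itemize}
\item[(a)] With probability $1-o(1)$, every ONU $i\in X_0$ with $i\le k^*$ registers within $n^*$ cycles.
\item[(b)] $\Pr\{i\in X_n\}\le e^{-(1-\gamma-o(1))\ell}$ for all $i\le k^*$ and $n>n^*$.
\item[(c)] If $k^*=N$, then $\Pr\{i\in X_n\}=(1+o(1))h$ for all $i$ and $n>n^*$. In particular, the protocol is stable.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Define
\[
a_{i,k}=\lceil(\ln N)^2/p_{i,k}\rceil,\qquad a_0=\lceil(\ln N)^2/p_0\rceil,\qquad n^*=\lceil k^*/g\rceil a_0.
\]
Then $a_{i,k}\le a_0$, $ha_0=e^{-(1-\gamma-o(1))\ell}$, and $n^*\le N^{1+o(1)}e^{\gamma\ell}\le N^3$. For $n\ge a_0$, call an ONU $i\le k$ \emph{$(k,n)$-recent} if it belongs to one of $B_{n-a_{i,k}},\dots,B_{n-1}$. For fixed $k$ and $n$, these events are independent over $i$ and have probabilities at most $ha_{i,k}$. We first exclude two bad events.

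The first is that, for some $i\le k\le k^*$, there are $a_{i,k}$ consecutive cycles before $n^*$ in which the state is $k$-clear and $i$ sends a REQ that fails. By Lemma~\ref{lem:success}, this has probability at most $N^5e^{-(\ln N)^2}$.

The second is that, for some $k\le k^*$ and $a_0\le n\le n^*$, an interval of length $2\omega$ contains more than $g$ ONUs that are $(k,n)$-recent. It suffices to consider the $N$ closed intervals that start at some $\tau_j$. Fix $k$, $n$ and the interval, and let $\mu$ be the mean number of recent ONUs in it. By C1, at most $2K\omega\ln N$ ONUs $i\le k$ have $\tau_{k+1}-\tau_i<2$. For each integer $r\ge1$, at most $K\omega\ln N$ have $\tau_{k+1}-\tau_i\in[r+1,r+2)$, and these satisfy $a_{i,k}\le3(\ln N)^2\max(1,\omega/r)$. At most $2\omega+2$ values of $r$ occur in the interval. Therefore
\[
\mu\le hK\omega\ln N\,\Big[2a_0+3(\ln N)^2\big(2\omega+2+\omega(1+\ln\omega)\big)\Big]
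\le\omega e^{-(1-\gamma-o(1))\ell}=o(g).
\]
The same bound holds for $k=N$, where $a_{i,N}\le3(\ln N)^2$ for all $i$. The count exceeds $g$ with probability at most $\mu^g/g!\le e^{-g}$. By a union bound, the two bad events together have probability less than $N^{-10}$.

Assume that neither occurs. Then the following implication holds for $a_0\le n\le n^*$ and $k\le k^*$:
\begin{equation}\label{eq:recent}
X_{n-a_0},\dots,X_{n-1}\text{ are $k$-clear}\ \Longrightarrow\ \text{every $i\in X_n$ with $i\le k$ is $(k,n)$-recent}.
\end{equation}
Indeed, by \eqref{eq:chain}, a member of $X_n$ that is not recent has failed in each of the last $a_{i,k}$ cycles.

Let stage $r\ge1$ consist of the cycles $(r-1)a_0\le n<ra_0$, and put $k_r=\min(rg,k^*)$. We show by induction on $n<n^*$ that $X_n$ is $k_r$-clear throughout stage $r$. In stage $1$ this holds because $k_1\le g$. In stage $r\ge2$, the preceding $a_0$ states are $k_{r-1}$-clear. By \eqref{eq:recent}, any interval of length $2\omega$ then contains at most $g$ backlogged ONUs with $i\le k_{r-1}$. There are at most $g$ further indices up to $k_r$, which completes the induction.

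The last $a_0$ states before $n^*$ are thus $k^*$-clear. No ONU $i\le k^*$ fails in all of these cycles, which proves (a). By \eqref{eq:recent}, $\Pr\{i\in X_{n^*}\}\le ha_0+N^{-10}$. Since the initial state was arbitrary, the Markov property extends this bound to all later cycles, which proves (b).

Finally, let $k^*=N$. For $i\ne j$, \eqref{eq:recent} gives $\Pr\{i,j\in X_{n^*}\}\le9h^2(\ln N)^4+N^{-10}$. At most $(2\omega+3)K\omega\ln N$ ONUs can collide with $i$, each with probability at most $2/\omega$. Hence
\[
\Pr\{i\in X_{n^*}\setminus W_{n^*}\}\le\omega h^2N^{o(1)}=o(h).
\]
By \eqref{eq:chain}, (c) holds at $n^*+1$, and again it extends to all later cycles.
\end{IEEEproof}

Reversing the time axis of the window preserves the model. Theorem~\ref{thm:clear} therefore applies equally to the farthest ONUs, with $\sum_{j<i}J_{ij}$ in place of $H_i$.

\subsection{Jammed Region}\label{sec:jam}
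A backlog that lasts for a long time need not be typical of the steady state, because it may take even longer to form. We therefore bound the stationary law itself.

Fix an integer $D\ge1$ and a constant $\delta>0$. Let $\Gamma$ be a group of $m$ ONUs whose round-trip times lie in an interval of length $D$. Put $\beta=m/((D+1)\omega)$, and let $\Delta$ be an upper bound on $\Delta_i(\Gamma)$ for $i\in\Gamma$. Suppose that
\begin{equation}\label{eq:cond}
\beta\ge2(1+\delta)\ell,\qquad(\Delta+\ln N)^2\le\tfrac12\delta(D+1)\ell^2.
\end{equation}
For $C\subseteq\Gamma$, let $\Phi(C)$ be the sum of $J_{ij}$ over the pairs $i<j$ in $C$. The function $\sum_{i\in\Gamma}\mathbf 1_{[\tau_i,\tau_i+1]}$ has integral $m$ and is supported in an interval of length $D+1$. Its square has integral $m+2\omega\Phi(\Gamma)$. The Cauchy--Schwarz inequality and the definition of $\Delta$ give, respectively,
\begin{equation}\label{eq:energy}
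\Phi(\Gamma)\ge\frac m2\Big(\beta-\frac1\omega\Big),\qquad\Phi(C)\le\frac\Delta2|C|.
\end{equation}
In particular, $\beta\le\Delta+1/\omega=O(\ln N)$. Put $m_0=2\omega(\Delta+\ln N)$. Since $m\ge2(D+1)\omega\ell$, condition \eqref{eq:cond} yields
\begin{equation}\label{eq:m0}
m_0(\Delta+\ln N)\le\delta\ell m/2.
\end{equation}
As $\Delta+\ln N\ge\beta\ge\delta\ell$, it follows that $m_0\le m$.

For random subsets $Y,Z$ of a finite set, write $Y\preceq Z$ if $\Pr\{Y\in\mathcal U\}\le\Pr\{Z\in\mathcal U\}$ for every family $\mathcal U$ that is closed under taking supersets. By Strassen's theorem \cite{strassen}, this is equivalent to the existence of a coupling with $Y\subseteq Z$. Let $W(A)$ be the set of winners when exactly the ONUs in $A$ send. The \emph{odds} of an event of probability $p$ are $p/(1-p)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:winners}
Assume \eqref{eq:scale} and \eqref{eq:cond}. There is a number $c=N^{o(1)}/\omega$ with the following property. For every $A\subseteq\Gamma$ with $|A|\ge m_0$, we have $W(A)\preceq Y$, where $Y$ contains each $i\in A$ independently with odds at most $ce^{-\Delta_i(A)}$.
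\end{lemma}

\begin{theorem}\label{thm:jam}
Under \eqref{eq:scale} and \eqref{eq:cond},
\[
\frac1m\sum_{i\in\Gamma}\pi_i\ \ge\ \frac{\beta-2\ell}{\Delta-2\ell}-o(1).
\]
This remains true if the ONUs outside $\Gamma$ are deleted.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:mono}, we may delete the ONUs outside $\Gamma$. We construct a smaller chain whose stationary law is explicit.

Define the Ising weight $v(C)=c^{-|C|}e^{\Phi(C)}$. Let $|A|\ge m_0$, and draw $C\subseteq A$ with probability proportional to $v(C)$. Given $C\setminus\{i\}$, the odds that $i\notin C$ are $ce^{-\Delta_i(C)}\ge ce^{-\Delta_i(A)}$. The same lower bound then holds when only some of the other coordinates are given. Revealing the coordinates one at a time shows that $Y\preceq A\setminus C$. By Lemma~\ref{lem:winners},
\begin{equation}\label{eq:dom}
C\preceq A\setminus W(A).
\end{equation}

To cover small $A$, we move the weight of all small sets to the empty set:
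\[
\tilde v(C)=\begin{cases}
v(C),&|C|\ge m_0,\\
0,&0<|C|<m_0,\\
\sum_{C'\subseteq\Gamma,\,|C'|<m_0}v(C'),&C=\emptyset.
\end{cases}
\]
Now draw $C\subseteq A$ with probability proportional to $\tilde v(C)$. The normalizing sum has not decreased, so no nonempty set has gained probability. Thus \eqref{eq:dom} still holds for $|A|\ge m_0$. It also holds for $|A|<m_0$, since then $C=\emptyset$.

The auxiliary chain moves from $A$ by drawing $C$ in this way and then adding each ONU of $\Gamma$ independently with probability $h$. These two steps sample the two conditional laws of the measure
\[
\tilde v(C)\,h^{|A|}(1-h)^{m-|A|},\qquad C\subseteq A\subseteq\Gamma.
\]
After normalization, this measure is therefore stationary. Its marginal law of $C$ is proportional to $w(C)=\tilde v(C)h^{|C|}$. Start the auxiliary chain in this stationary law and the true chain in the state $\Gamma$. By Lemma~\ref{lem:mono} and \eqref{eq:dom}, the two can be coupled so that the true state always contains the auxiliary one. Hence $\sum_{i\in\Gamma}\pi_i$ is at least the mean of $|C|$ under $w$.

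It remains to estimate this mean. We have $1/N\le c\le1$ and $\ln(c/h)=(1+o(1))\ell$. From \eqref{eq:cond}--\eqref{eq:m0},
\begin{align*}
\ln w(\Gamma)&\ge m(\beta/2-\ell)-o(m\ell)\ge(\delta-o(1))m\ell,\\
\ln w(\emptyset)&\le m\ln2+m_0(\ln N+\Delta/2)\le(\delta/2+o(1))m\ell.
\end{align*}
Thus $w(\emptyset)=o(w(\Gamma))$. Put $\sigma=(\beta-2\ell)/(\Delta-2\ell)$ and fix $\varepsilon>0$. Note that $\Delta/2-\ell\ge(\delta-o(1))\ell$. The logarithm of the total weight of the sets with $m_0\le|C|\le(\sigma-\varepsilon)m$ is at most
\[
m\ln2+(\sigma-\varepsilon)m(\Delta/2-\ell)+o(m\ell)\le\ln w(\Gamma)-(\varepsilon\delta-o(1))m\ell.
\]
So $|C|\ge(\sigma-\varepsilon)m$ with probability $1-o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Critical Waiting Time}
Let $f$ be a continuous probability density on $[0,1]$ with maximum $f^*$. The placement \emph{has profile $f$} if, uniformly over intervals $I\subseteq[0,S]$ of length at most $1$ with left endpoint $y$,
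\begin{equation}\label{eq:profile}
\#\{i:\tau_i\in I\}=\frac NS\big(f(y/S)\,|I|+o(1)\big).
\end{equation}
For $S=N^{s+o(1)}$ with $0<s<1$, this holds when the points $\tau_i/S$ are the quantiles of $f$. By the Chernoff bound, it also holds with high probability when they are sampled independently from $f$. Write $f_i=f(\tau_i/S)$.

\begin{theorem}\label{thm:threshold}
Let $S=N^{s+o(1)}$ with $0<s<1$, let the placement have profile $f$, and let $\omega=(\kappa+o(1))\omega_c$, where $\kappa>0$ is constant and $\omega_c$ is given by \eqref{eq:wc}.
\begin{itemize}
\item[(a)] If $\kappa>1$, the protocol is stable. Moreover, Theorem~\ref{thm:clear} applies with $k^*=N$ and $n^*\le N^{1+o(1)}S^{1/\kappa}$.
\item[(b)] If $\kappa<1$, the protocol is jammed. Moreover, for every $\varepsilon>0$, the sum of $1-\pi_i$ over the ONUs with $f_i\ge\kappa f^*+\varepsilon$ is $o(N)$.
\end{itemize}
\end{theorem}
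\begin{IEEEproof}
Put $\theta=\kappa f^*$. Then \eqref{eq:scale} holds with $b=1-s$, and
\[
\ell=(1+o(1))\ln S,\qquad\frac N{S\omega}=\Big(\frac2\theta+o(1)\Big)\ell.
\]
Hence C1 holds. By \eqref{eq:profile},
\begin{equation}\label{eq:head}
H_i=\frac1\omega\int_0^1\#\{j>i:\tau_j\le\tau_i+y\}\,dy\le\Big(\frac{f_i}\theta+o(1)\Big)\ell,
\end{equation}
and the same bound holds for $\sum_{j<i}J_{ij}$. If $\kappa>1$, then C2 holds with $k^*=N$ and $\gamma=1/\kappa$, which proves (a).

For (b), cut $[0,S]$ into blocks of length $D$. The incomplete last block holds $o(N)$ ONUs. Let $\Gamma$ consist of the ONUs in a complete block that contains some $i$ with $f_i\ge\theta+\varepsilon$. By \eqref{eq:profile}, \eqref{eq:head} and the uniform continuity of $f$, we may take
\[
\beta=\Big(\frac D{D+1}\cdot\frac{2f_i}\theta+o(1)\Big)\ell,\qquad\Delta=\Big(\frac{2f_i}\theta+o(1)\Big)\ell.
\]
The ratio $(\Delta+\ln N)/\ell$ is at most $2/\kappa+1/s+o(1)$. So \eqref{eq:cond} holds with $\delta=\varepsilon/(2\theta)$ for every sufficiently large constant $D$. By Theorem~\ref{thm:jam}, the average of $\pi_j$ over the block is at least
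\[
\frac{f_iD/(D+1)-\theta}{f_i-\theta}-o(1)\ge1-\frac{f^*}{(D+1)\varepsilon}-o(1).
\]
Sum over these blocks, let $N\to\infty$, and then let $D\to\infty$. This proves the second claim of (b). The first follows because, for $\varepsilon<f^*-\theta$, a positive fraction of the ONUs has $f_i\ge\theta+\varepsilon$.
\end{IEEEproof}

Thus, to leading order, one value $\omega_c$ governs both recovery from the worst initial state and the steady state. It does not depend on $\lambda$. Below it, the network need not fail as a whole.

\begin{corollary}\label{cor:throughput}
In Theorem~\ref{thm:threshold}, let $\kappa<1$ and let $f$ be unimodal, that is, first nondecreasing and then nonincreasing. For every $\varepsilon>0$, $\pi_i\to0$ uniformly over the ONUs with $f_i\le\kappa f^*-\varepsilon$. If the level set $\{f=\kappa f^*\}$ has measure zero, then
\[
\lambda_{out}\to\lambda\int_{\{f<\kappa f^*\}}f(y)\,dy.
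\]
\end{corollary}
\begin{IEEEproof}
The ONUs with $f_i\le\theta-\varepsilon$ form an initial and a final segment of $1,\dots,N$. By \eqref{eq:head}, Theorem~\ref{thm:clear}(b) and its mirror image apply to these segments with $\gamma=1-\varepsilon/\theta$. Now combine this with Theorem~\ref{thm:threshold}(b) and \eqref{eq:delay}, and let $\varepsilon\to0$.
\end{IEEEproof}

For a flat profile, the limiting throughput drops from $\lambda$ to $0$ at $\kappa=1$. For a triangular profile it equals $\lambda\kappa^2$ when $\kappa<1$, and so it falls continuously.

\subsection{Shortest Stable Discovery Window}
We now allow arbitrary placements and arbitrary $\omega>0$. Theorem~\ref{thm:jam} does not directly cover very dense clusters or very small $\omega$. The following lemma reduces both cases to equal spacing. Put $K_0=4\cdot301^2$.

\begin{lemma}\label{lem:cluster}
Let $\omega\le\bar\omega=N^{1/2+o(1)}$. If $m=\lceil K_0\bar\omega\ln N\rceil$ ONUs have round-trip times in an interval of length $1/2$, then the average of $\pi_i$ over them is at least $1/2-o(1)$.
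\end{lemma}
\begin{IEEEproof}
Let $D=300$. Consider a second network of $m$ ONUs, equally spaced on $[0,D]$, with the same $h$ and with maximum waiting time $\omega'=2(D+1)\bar\omega$. Couple the waiting times by $U_i'=(\omega'/\omega)U_i$. If $i$ and $j$ collide in the second network, then $|U_i'-U_j'|<D+1$. This gives $|U_i-U_j|<1/2$, so they also collide in the first. By Lemma~\ref{lem:mono}, it suffices to treat the second network.

There $\ell=(1/2+o(1))\ln N$ and $\beta=(2+o(1))\ln N$. Each $\Delta_i$ is at most $(1+o(1))m/(D\omega')$, so we may take $\Delta=3\ln N$. Condition \eqref{eq:cond} holds with $\delta=1/2$, because $16<301/16$. Theorem~\ref{thm:jam} gives the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:window}
Fix $0<\varepsilon<1/2$, and let $M^*$ be given by \eqref{eq:Mstar}.
\begin{itemize}
\item[(a)] If the ONUs are equally spaced on $[0,S]$ and $S=\omega=(1+\varepsilon)M^*/2$, the protocol is stable.
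\item[(b)] If $S+\omega\le(1-\varepsilon)M^*$, the protocol is jammed for every placement of the ONUs.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part (a) is Theorem~\ref{thm:threshold}(a) with $f=1$, $s=1/2$ and $\kappa=(1+\varepsilon)^2$.

For (b), put $x=\sqrt{N/\ln N}$ and $\bar\omega=\max(\omega,x/(20K_0))$. Cut $[0,S]$ into at most $4x+1$ cells of length $1/2$. Call a cell \emph{crowded} if it holds at least $K_0\bar\omega\ln N$ ONUs. At least half of the ONUs in a crowded cell can be arranged in disjoint groups to which Lemma~\ref{lem:cluster} applies. If the crowded cells hold at least $\varepsilon N$ ONUs, then $\sum_i\pi_i\ge(\varepsilon/4-o(1))N$, and we are done.

Otherwise, the remaining cells hold at least $(1-\varepsilon)N$ ONUs, and we keep only these. We must have $\bar\omega=\omega$, since otherwise these cells would hold at most $(4x+1)x\ln N/20<N/2$ ONUs. Thus $\omega$ is of order $x$, and $\ell=(1/2+o(1))\ln N$. Also,
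\[
S\omega\le(S+\omega)^2/4\le(1-\varepsilon)^2N/\ln N.
\]
Fix an integer $D\ge4/\varepsilon$ and cut $[0,S]$ into at most $S/D+1$ blocks of length $D$. Within each block, form as many disjoint groups as possible of size
\[
m=\lceil(1+\varepsilon/2)(D+1)\omega\ln N\rceil.
\]
The number of ONUs left over is at most
\[
\Big(\frac SD+1\Big)m\le(1-\varepsilon)^2\Big(1+\frac\varepsilon2\Big)\Big(1+\frac1D\Big)N+o(N)\le(1-\varepsilon)\Big(1-\frac\varepsilon4\Big)N+o(N).
\]
Hence the groups cover at least $(\varepsilon/8-o(1))N$ ONUs.

Each group has $\beta=(1+\varepsilon/2+o(1))\ln N$. An interval of length $2$ meets at most five cells, so we may take $\Delta=5K_0\ln N$. This value does not depend on $D$. Therefore \eqref{eq:cond} holds with $\delta=\varepsilon/3$ once $D$ is a sufficiently large constant. By Theorem~\ref{thm:jam}, the average of $\pi_i$ over each group is at least $\varepsilon/(10K_0)-o(1)$, and the protocol is jammed.
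\end{IEEEproof}

\section{Registration Delay after a Power Failure}\label{sec:delay}

In the stable region, the steady-state delay tends to $T/2$ for every $\kappa>1$. After a power failure, however, all ONUs are backlogged at once, and the delay then depends strongly on $\kappa$.

\begin{theorem}\label{thm:recovery}
In Theorem~\ref{thm:threshold}, let $f=1$ and $\kappa>1$, and let $X_0$ contain all ONUs. For every $\varepsilon>0$, with probability $1-o(1)$, all ONUs register within $N^{1+\varepsilon}S^{1/\kappa}$ cycles, and fewer than half of them register within $N^{1-\varepsilon}S^{1/\kappa}$ cycles.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm:threshold}(a) and~\ref{thm:clear}(a). For the second, we may assume $\varepsilon<1-s$. Put $\rho=N/(S\omega)=(2/\kappa+o(1))\ln S$, and fix an integer $D$ with $\rho D\ge10\ln N$ for all large $N$. Divide time into phases of $a=\lceil\omega S^{1/\kappa}N^{-\varepsilon/2}\rceil$ cycles. For $0\le r\le S/(5D)$, the \emph{core} of phase $r$ consists of the ONUs with $\tau_i\in[y,S-y]$, where $y=rD$. We show that, with probability $1-o(1)$, no ONU in the core of any phase registers before that phase begins.

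Suppose that this holds for phase $r$. Consider a cycle of that phase before which at most $\omega$ core ONUs have registered. A REQ of a core ONU arrives at some $t\in[y,S-y+\omega]$. Since $z_j\le2/\omega$, it succeeds with probability at most
\begin{equation}\label{eq:core}
\exp\Big(3-\sum_{j\in\text{core}}z_j(t)\Big).
\end{equation}
Call $[y+D,S-y+\omega-D]$ the \emph{middle}, and call the two remaining intervals of length $D$ the \emph{ends}.

If $t$ is in the middle, then $[t-\omega,t]\cap[y,S-y]$ has length at least $D$. Every ONU with $\tau_j$ in this interval has $z_j(t)\ge1/\omega$. The sum in \eqref{eq:core} is thus at least $(1-o(1))\rho D$, and the REQ succeeds with probability at most $N^{-9}$.

If $t<y+D$, then $z_j(t)\ge(y+1-\tau_j)_+/\omega$ for every core ONU $j$. The sum is at least $(1/2-o(1))\rho$, so the REQ succeeds with probability at most $S^{-1/\kappa+o(1)}$. The other end is symmetric. Only $O(\omega\ln N)$ core ONUs can reach an end, each with probability $O(1/\omega)$. Hence the cycle has a core winner at an end with conditional probability at most $S^{-1/\kappa+o(1)}$.

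Count such cycles until the phase ends or more than $\omega$ core ONUs have registered. The count is dominated by a binomial variable of mean $aS^{-1/\kappa+o(1)}=o(\omega)$, so it exceeds $\omega/(2D)$ with probability at most $e^{-\omega/(2D)}$. Winners are at least $1$ apart, so each counted cycle has at most $2D$ winners at the ends. Therefore, outside an event of probability $e^{-\omega/(2D)}+aN^{-8}$, at most $\omega$ core ONUs register during the phase, and none of them does so in the middle. The ONUs of the next core can reach only the middle. The assertion therefore passes to phase $r+1$.

The phases contain at most $N^3$ cycles in all, so the exceptional probabilities sum to $o(1)$. The last phase begins after $\lfloor S/(5D)\rfloor a=N^{1-\varepsilon/2-o(1)}S^{1/\kappa}$ cycles, and its core contains $(3/5+o(1))N$ ONUs.
\end{IEEEproof}

Cui \emph{et al.} \cite{cui} observed that raising $\omega$ within their stable region hardly improves the steady-state delay. The same is true here, but a margin above $\omega_c$ is still useful. For a flat profile with $s=1/2$, the recovery time is $N^{1+1/(2\kappa)+o(1)}$ cycles. Its exponent is close to $3/2$ just above the threshold and equals $5/4$ at $\omega=2\omega_c$.

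\section{Conclusion}\label{sec:concl}

We have analyzed the standard EPON registration protocol for two-state ONUs at unequal distances, in the limit of a large population at fixed offered load. For a continuous profile with $S/L=N^{s+o(1)}$ and $0<s<1$, stability is decided by the REQs at the two ends of the backlog, and the critical waiting time is \eqref{eq:wc}. Equal spacing allows a discovery window of $(2+o(1))L\sqrt{N/\ln N}$, and no placement improves the constant. We have not determined the behavior at $\kappa=1$ or the time that an initially empty network takes to jam. Extending the converse to separate online and power-off states also remains open, because Lemma~\ref{lem:mono} does not carry over to that model.

\appendices
\section{Proof of Lemma~\ref{lem:winners}}

Translate the round-trip times of $\Gamma$ into $[0,D]$, so that every $I_j$ contains $[D,\omega]$. Fix $A\subseteq\Gamma$ with $|A|\ge m_0$, write $W=W(A)$, and put
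\[
r_i=\frac{8(D+1)}\omega e^{-\Delta_i(A)},\qquad i\in A.
\]

\subsection{Joint Success Probabilities}
We first prove that
\begin{equation}\label{eq:joint}
\Pr\{F\subseteq W\}\le\prod_{i\in F}r_i\qquad\text{for all }F\subseteq A.
\end{equation}
Condition on the arrival times $t_i$, $i\in F$. If all of $F$ wins, these times lie in $[0,\omega+D]$ and are at least $1$ apart. We may therefore assume this separation, and also $|F|\le2\omega$.

Attach to each $t_i$ an open interval $V_i$ with endpoint $t_i$. It extends to the right if $t_i\le\omega/2$ and to the left otherwise. Its length is $1/2$ if $t_i\in[D,\omega]$ and $1$ otherwise. Two intervals of the same direction are disjoint by the separation. Two of opposite directions either both have length $1/2$ or start at least $\omega/2-D\ge2$ apart, so they are disjoint too. For all of $F$ to win, every ONU of $A\setminus F$ must avoid $\bigcup_iV_i$. This has probability at most
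\begin{equation}\label{eq:avoid}
\prod_{i\in F}\exp\Big(-\frac1\omega\sum_{j\in A\setminus F}|V_i\cap I_j|\Big).
\end{equation}
There are three cases for the factor with index $i$.
\begin{itemize}
\item[1)] If $\tau_i\le t_i<D$, then $|V_i\cap I_j|=\min(1,(t_i+1-\tau_j)_+)\ge\omega J_{ij}$.
\item[2)] If $\omega<t_i\le\tau_i+\omega$, then $|V_i\cap I_j|=\min(1,(\tau_j+\omega+1-t_i)_+)\ge\omega J_{ij}$.
\item[3)] If $D\le t_i\le\omega$, then $V_i\subseteq[D,\omega]$ and $|V_i\cap I_j|=1/2$.
\end{itemize}
Cases 1 and 2 together have probability $D/\omega$. In these cases the factor is at most $e^{2-\Delta_i(A)}$, because $\Delta_i(F)\le|F|/\omega\le2$. In case 3 it is at most
\[
e^{-(m_0-2\omega)/(2\omega)}=e^{1-\Delta}/N\le e^{1-\Delta_i(A)}/\omega.
\]
Insert these bounds in \eqref{eq:avoid}, drop the separation constraint, and integrate over the independent times $t_i$. Since $De^2+e\le8(D+1)$, we obtain \eqref{eq:joint}.

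\subsection{Two Further Estimates}
Cut $[0,D]$ into $2D$ cells of length $1/2$. If a cell contains $k$ members of $A$, each of them has $\Delta_i(A)\ge(k-1)/(2\omega)$. Since $ke^{-(k-1)/(2\omega)}\le2\omega$,
\begin{equation}\label{eq:R}
\sum_{i\in A}r_i\le R:=32D(D+1).
\end{equation}

Next, all REQs arrive in $[D,\omega]$ with probability $(1-D/\omega)^{|A|}\ge e^{-2Dm/\omega}$. Given this event, they are independent and uniform on $[D,\omega]$. Each then succeeds with probability at most $(1-1/\omega)^{|A|-1}\le eN^{-2}$, because $|A|\ge2\omega\ln N$. Hence
\begin{equation}\label{eq:eta}
\Pr\{W=\emptyset\}\ge\eta:=\tfrac12e^{-2Dm/\omega}.
\end{equation}
Here $\ln(1/\eta)=O(\ln N)$, since $m/\omega=(D+1)\beta$.

\subsection{Domination by Independent Trials}
Let $Z$ contain each $i\in A$ independently with probability $r_i/(1+r_i)$. By \eqref{eq:joint} and \eqref{eq:R}, for every $F\subseteq A$,
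\[
\Pr\{Z=F\}=\frac{\prod_{i\in F}r_i}{\prod_{i\in A}(1+r_i)}\ge e^{-R}\Pr\{W=F\}.
\]
Let $Y$ be the union of $q=\lceil2e^R\ln(1/\eta)\rceil=O(\ln N)$ independent copies of $Z$. Let $\mathcal U$ be a family of subsets of $A$ that is closed under taking supersets. If $\emptyset\in\mathcal U$, then $\mathcal U$ contains every subset and there is nothing to prove. Otherwise, \eqref{eq:eta} gives $\alpha:=\Pr\{W\in\mathcal U\}\le1-\eta$, and
\[
\Pr\{Y\notin\mathcal U\}\le(1-e^{-R}\alpha)^q\le\eta^{2\alpha}\le1-\alpha.
\]
The last inequality holds at $\alpha=0$ and, since $\eta\le1/2$, at $\alpha=1-\eta$. It holds between these points by convexity. Thus $W\preceq Y$.

Finally, $Y$ contains each $i$ independently with probability at most $qr_i\le1/2$, and hence with odds at most $2qr_i$. The lemma follows with $c=16q(D+1)/\omega$, which does not depend on $A$. \hfill$\blacksquare$

\end{document}
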